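# On the Limits of the Modified Subgradient Algorithm for Sharp Augmented Lagrangians with an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the modified subgradient algorithm with Polyak-type step-sizes and exact subproblems, for continuous problems on a compact set with $m$ equality constraints. The sharp augmented Lagrangian may use any norm. We find the exact threshold for the step-size constant below which the convergence and existence theorems of Burachik, Gasimov, Ismayilova and Kaya remain true. Below this threshold, and when a dual solution exists, the number of iterations needed to reach a dual gap $\Delta$ is polylogarithmic in $1/\Delta$. For a fixed ratio of the two step-size parameters, its worst-case order is $\log^D(1/\Delta)$, with at most $m$ exceptional ratios for each norm. Here $D$ is the largest number of pairwise obtuse vectors in a cone determined by the norm and the ratio. The lower bound holds for every ratio and is attained with polynomial data.

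**Mathematics Subject Classifications.** 90C26, 49M29, 90C60

**Key words:** Iteration complexity, Lower bounds, Nonconvex programming, Sharp Lagrangian, Subgradient optimization

## 1. Introduction

Sharp augmented Lagrangians [13, Example 11.58] remove the duality gap for a wide class of nonconvex problems. Gasimov [7] introduced the *modified subgradient* (MSG) *algorithm* to solve the resulting dual problem. Burachik, Gasimov, Ismayilova and Kaya [1] analysed it for the Euclidean norm, with a step-size between $\eta$ and $2$ times a Polyak-type quotient. They proved that the dual sequence is bounded exactly when a dual solution exists, and that it then converges to one. They left other augmented Lagrangians as a question for further study.

More general Lagrangians were later treated in [3, 4, 6]. That theory requires the augmenting function to dominate the linear term (see assumption $(A_0)$ in [6]). For a norm $\sigma$ and the usual linear term, the requirement is $\sigma\geq\|\cdot\|_2$, which fails for the maximum norm. Step-sizes that do not use the optimal value, including a rule with finite termination, were given in [2]. We know of no published worst-case rate for the rule of [1]. For general convex functions, Polyak's method has the rate $O(k^{-1/2})$ [11]. Tight rates under smoothness or error bounds are given in [9, 14].

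Our purpose is to determine how far the theorems of [1] extend, and which rate can be added to them. Let $s_k$ and $s_k+\varepsilon_k$ be the step-sizes for the multiplier and the penalty parameter. Suppose that $\varepsilon_k\geq\alpha s_k$ with $\alpha>-1$, and put $\mu=\sqrt{1+\alpha}\,\min_{\|v\|_2=1}\sigma(v)$. For Polyak-type steps we prove the following.

* The constant $2$ of [1] can be replaced by any number below $2/(1-\mu)^2$ if $\mu<1$, and by any finite number if $\mu\geq1$. At the threshold, the algorithm can diverge on a linear program.
* In this range, if a dual solution exists, the gap $\Delta$ is reached in $O(\log^{D^+}(1/\Delta))$ iterations, where $D^+\leq\min\{m+1,1+\mu^{-2}\}$. No growth condition is needed.
* For $\varepsilon_k=\alpha s_k$, there is a problem on which every admissible choice of $s_k$ needs $\Omega(\log^{D}(1/\Delta))$ iterations. For each norm, $D=D^+$ except for at most $m$ values of $\alpha$.

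Thus the domination condition is unnecessary for convergence, but its weighted form $\mu\geq1$ is exactly the condition for a guaranteed linear rate. For the maximum norm and fixed $\alpha\geq0$, the exponent $D$ is of order $m$. The same arguments give the exact exponent for Polyak's method on convex functions whose set of minimizers contains a ball.

Two ideas have antecedents. We measure progress by the product of the gap and the residual, as Radzik [12] did for Newton's method in one variable. The link between Newton's method and a Polyak-type penalty update is noted in [5]. Also, step-size thresholds that depend on the aperture of a cone occur in Goffin's study [8] of finite termination of the relaxation method.

Section 2 fixes the setting and defines $D$ and $D^+$. Section 3 recalls the algorithm and gives two examples that limit what can be proved. Section 4 contains the convergence results, and Section 5 the lower bounds.

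## 2. Preliminaries

Let $X\subset\mathbb R^n$ be compact, and let $f_0:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\to\mathbb R^m$ be continuous. We assume that the problem

$$(P)\qquad \min f_0(x)\quad\text{subject to } x\in X,\ f(x)=0$$

is feasible, and write $\overline H$ for its optimal value. Let $\|\cdot\|$ be the Euclidean norm and $\sigma$ any norm on $\mathbb R^m$. For $z=(u,c)\in\mathbb R^m\times\mathbb R_+$ put

$$L(x,z)=f_0(x)+c\,\sigma(f(x))-\langle u,f(x)\rangle,\qquad H(z)=\min_{x\in X}L(x,z),$$

and let $X(z)$ be the set of minimizers. The dual problem $(P^*)$ is to maximize $H$. This function is continuous, and $\sup H=\overline H$ by [1, Theorem 3] and the equivalence of norms. The solution sets are denoted by $S(P)$ and $S(P^*)$.

Fix $\alpha>-1$ and define

$$\kappa=\min_{\|v\|=1}\sigma(v),\qquad \mu=\kappa\sqrt{1+\alpha},\qquad 
\Gamma^*=\begin{cases}2/(1-\mu)^2,&\mu<1,\\ +\infty,&\mu\geq1.\end{cases}$$

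For $v\in\mathbb R^m$ write $\hat v=(v,\sqrt{1+\alpha}\,\sigma(v))$. These vectors lie in the closed convex cone

$$K_\sigma=\{(v,y)\in\mathbb R^{m+1}: y\geq\sqrt{1+\alpha}\,\sigma(v)\}.$$

Let $D$ be the largest size of a family of nonzero vectors $v_a\in\mathbb R^m$ such that

$$\langle\hat v_a,\hat v_b\rangle=\langle v_a,v_b\rangle+(1+\alpha)\sigma(v_a)\sigma(v_b)<0\qquad(a\neq b).\tag{1}$$

Define $D^+$ in the same way, with $\leq$ in place of $<$.

**LEMMA 1.**

(a) *Let $e$ be a unit vector and $\gamma>0$. If unit vectors $w_1,\dots,w_q$ satisfy $\langle e,w_a\rangle\geq\gamma$ and $\langle w_a,w_b\rangle\leq0$ for $a\neq b$, then they are linearly independent and $q\leq\gamma^{-2}$.*

(b) *We have $1\leq D\leq D^+\leq\min\{m+1,1+\mu^{-2}\}$. Moreover, $D=1$ if and only if $\mu\geq1$.*

(c) *There is $\vartheta>0$ such that, among any $D^++1$ unit vectors of $K_\sigma$, two have inner product greater than $\vartheta$.*

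(d) *For fixed $\sigma$, we have $D=D^+$ for all but at most $m$ values of $\alpha$.*

*Proof.* (a) Write a linear relation as $w:=\sum_{a\in A}\lambda_aw_a=\sum_{b\notin A}\lambda_bw_b$, with nonnegative coefficients. The inner product of the two sums gives $\|w\|^2\leq0$. Then $\langle e,w\rangle=0$ forces all coefficients to vanish. Also $q\gamma\leq\|\sum_a w_a\|\leq\sqrt q$.

(b) The last coordinate of a unit vector of $K_\sigma$ is at least $\mu/\sqrt{1+\mu^2}$, so (a) gives the bounds. If $\mu\geq1$, the Cauchy–Schwarz inequality gives $\langle\hat v,\hat w\rangle\geq0$ for all $v,w$. If $\mu<1$, take a unit vector $\theta$ with $\sigma(\theta)=\kappa$. The pair $\pm\theta$ satisfies (1).

(c) Otherwise, compactness yields $D^++1$ unit vectors $(v_a,y_a)\in K_\sigma$ with pairwise nonpositive inner products. All $y_a$ are positive, so no $v_a$ is zero. Replacing $(v_a,y_a)$ by $\hat v_a$ does not increase the inner products. This contradicts the definition of $D^+$.

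(d) If $\alpha'<\alpha$, then $D^+(\alpha)\leq D(\alpha')$. Exceptional values $\alpha_1<\dots<\alpha_q$ therefore give

$$1\leq D(\alpha_q)<D^+(\alpha_q)\leq D(\alpha_{q-1})<\dots<D^+(\alpha_1)\leq m+1,$$

so $q\leq m$. □

## 3. The MSG Algorithm and Motivation

Fix constants $0<\eta\leq\Gamma<\infty$.

**Step 0.** Choose $z_0=(u_0,c_0)$ with $c_0\geq0$.

**Step k.1.** Find $x_k\in X(z_k)$. Put $f_k=f(x_k)$, $H_k=H(z_k)$ and $\delta_k=\overline H-H_k$. If $\delta_k=0$, stop.

**Step k.2.** Set $u_{k+1}=u_k-s_kf_k$ and $c_{k+1}=c_k+(s_k+\varepsilon_k)\sigma(f_k)$, where

$$\eta\frac{\delta_k}{\|f_k\|^2}\leq s_k\leq\Gamma\frac{\delta_k}{\|f_k\|^2},\qquad \varepsilon_k\geq\alpha s_k.\tag{2}$$

Step k.2 is well defined, since $f_k=0$ implies $\delta_k=0$. As in [1], we fix $\beta>0$ and consider auxiliary points $\tilde x_k\in X(u_k,c_k+\beta)$. The following result is our point of departure.

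**THEOREM 1** [1, Theorems 9 and 10]. *Let $\sigma=\|\cdot\|$, $\eta<\Gamma=2$ and $\varepsilon_k>0$, and suppose that the algorithm does not stop. Then $\{z_k\}$ is bounded if and only if $S(P^*)\neq\emptyset$. In that case $z_k$ converges to a dual solution, $H_k\to\overline H$, and every accumulation point of $\{\tilde x_k\}$ solves $(P)$.*

Our first example shows that no extension of Theorem 1 can allow the step-size constant $\Gamma^*$.

**EXAMPLE 1.** Let $\mu<1$, and let $\theta$ be a unit vector with $\sigma(\theta)=\kappa$. Take $X=[-1,1]$, the zero objective, and $f(x)=x\theta$. Then

$$H(u,c)=\min\{0,\ \kappa c-|\langle u,\theta\rangle|\},$$

so $(0,0)\in S(P^*)$. Use $s_k=\Gamma^*\delta_k/\|f_k\|^2$ and $\varepsilon_k=\alpha s_k$, starting from $(\theta,\mu/\kappa)$. With $q=(1+\mu)/(1-\mu)$, we claim that

$$u_k=(-q)^k\theta,\qquad \kappa c_k=\mu q^k.$$

If this holds for $k$, then $f_k=(-1)^k\theta$, $\delta_k=(1-\mu)q^k$ and $s_k=2q^k/(1-\mu)$. The claim for $k+1$ follows from $q^k-s_k=-q^{k+1}$ and $\mu q^k+\mu^2s_k=\mu q^{k+1}$. Hence $\{z_k\}$ is unbounded and $H_k\to-\infty$.

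The second example explains why we consider norms only. The quadratic augmented Lagrangian admits no uniform polylogarithmic bound.

**EXAMPLE 2.** Let $m=1$ and replace $\sigma(v)$ by $v^2$. For $0<r\leq1$, minimize $-x^2$ on $X=[-r,r]$ subject to $x=0$. The point $(0,1)$ is a dual solution. Start from $(0,0)$, with $s_k=\delta_k/f_k^2$ and $\varepsilon_k=\alpha s_k$. While $c_k<1$, we have $|x_k|=r$ and

$$\delta_k=r|u_k|+r^2(1-c_k),\qquad |u_{k+1}|=r(1-c_k),\qquad c_{k+1}=c_k+(1+\alpha)\delta_k.$$

Thus $\delta_k\leq2r^2$. For all $k\leq1/(4(1+\alpha)r^2)$ it follows that $c_k\leq1/2$ and $\delta_k\geq r^2/2$. Reaching the gap $\Delta=r^2/4$ takes $\Omega(1/\Delta)$ iterations.

## 4. Existence and Convergence Results

Whenever Step k.2 is performed, we write

$$r_k=\|f_k\|,\qquad\theta_k=f_k/r_k,\qquad g_k=\delta_k/r_k,\qquad t_k=s_kr_k,\qquad d_k=t_k\hat\theta_k.$$

Rule (2) gives $\eta g_k\leq t_k\leq\Gamma g_k$. For $i\leq j$, the update formulas give

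$$L(x_j,z_j)-L(x_j,z_i)\geq r_j\langle\hat\theta_j,d_i+\dots+d_{j-1}\rangle .$$

Since $L(x_j,z_j)=H_j$ and $L(x_j,z_i)\geq H_i$, we obtain

$$\langle\hat\theta_j,d_i+\dots+d_{j-1}\rangle+g_j\leq\delta_i/r_j.\tag{3}$$

If $\bar z=(\bar u,\bar c)$ is a dual solution, put

$$R=\max_{\|\theta\|=1}\big[(\bar c-c_0)\sigma(\theta)-\langle\bar u-u_0,\theta\rangle\big].$$

Then $L(x_j,z_0)\geq L(x_j,\bar z)-Rr_j\geq\overline H-Rr_j$, and in the same way

$$\langle\hat\theta_j,d_0+\dots+d_{j-1}\rangle+g_j\leq R.\tag{4}$$

In particular, $R>0$ unless the algorithm stops at once.

### 4.1. THE ADMISSIBLE RANGE OF $s_k$

The next estimate will be applied both to a whole run and to parts of it.

**LEMMA 2.** *Let $0<\Lambda<\Gamma^*$ and $b>0$. Suppose that unit vectors $\theta_j$ and numbers $t_j>0$ satisfy*

$$\Big\langle\hat\theta_j,\sum_{k<j}t_k\hat\theta_k\Big\rangle+\frac{t_j}{\Lambda}\leq b\qquad(j=0,\dots,N).$$

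*Then $\sum_{j=0}^Nt_j\leq Cb$, where $C$ depends only on $\Lambda$ and $\mu$.*

*Proof.* By scaling, we may take $b=1$. Put $\nu=\min\{\mu,1\}$ and $\chi=2-\Lambda(1-\nu)^2\in(0,2]$. Let

$$T_j=\sum_{k<j}t_k,\qquad V_j=\sum_{k<j}t_k\theta_k,\qquad Y_j=\nu^2T_j-1.$$

Since $\langle\hat\theta_j,\hat\theta_k\rangle\geq\langle\theta_j,\theta_k\rangle+\nu^2$, the hypothesis implies $\langle\theta_j,V_j\rangle\leq-Y_j-t_j/\Lambda$. Therefore

$$t_j\leq\Lambda(\|V_j\|-Y_j),\qquad
\|V_{j+1}\|^2\leq\|V_j\|^2-2t_jY_j+(1-2/\Lambda)t_j^2.\tag{5}$$

As $\|V_j\|\leq T_j$, the first inequality gives $T_{j+1}+1\leq(1+\Lambda)(T_j+1)$.

If $T_{N+1}<2/\nu^2$, we are done. Otherwise let $p$ be the first index with $T_p\geq2/\nu^2$. Then $T_p\leq(1+\Lambda)(1+2/\nu^2)$. For $j\geq p$ we have $Y_j\geq\nu^2T_j/2$, so $\rho_j:=\|V_j\|/Y_j\leq2/\nu^2$.

For $p\leq j\leq N$ put $\tau_j=t_j/Y_j$. Then $0<\tau_j\leq\Lambda(\rho_j-1)$ and $Y_{j+1}/Y_j=1+\nu^2\tau_j\leq1+2\Lambda$. The second inequality in (5) becomes

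$$(1+\nu^2\tau_j)^2(\rho_j^2-\rho_{j+1}^2)\geq\tau_j\,\varphi_j(\tau_j),$$

where

$$\varphi_j(\tau)=2(1+\nu^2\rho_j^2)-(1-2/\Lambda-\nu^4\rho_j^2)\tau.$$

This function is affine, and $\varphi_j(0)\geq2\geq\chi$. At the other end of the range of $\tau_j$, using $\rho_j>1$, we find

$$\begin{aligned}\varphi_j(\Lambda(\rho_j-1))&=(1+\nu^2\rho_j)\big[2\rho_j-\Lambda(1-\nu^2\rho_j)(\rho_j-1)\big]\\&=(1+\nu^2\rho_j)\big[\chi\rho_j+\Lambda(1-\nu\rho_j)^2\big]\geq\chi.\end{aligned}$$

Hence $\rho_j^2-\rho_{j+1}^2\geq\chi\tau_j/(1+2\Lambda)^2$. Summation gives $\sum_{j=p}^N\tau_j\leq4(1+2\Lambda)^2/(\chi\nu^4)$. Finally, $Y_{N+1}\leq Y_p\exp(\nu^2\sum_{j=p}^N\tau_j)$, which bounds $T_{N+1}$. □

**THEOREM 2.** *Let $\Gamma<\Gamma^*$, and suppose that the algorithm does not stop. Then $\{z_k\}$ is bounded if and only if $S(P^*)\neq\emptyset$. In that case $z_k$ converges to a dual solution, $H_k\to\overline H$, and $\tilde x_k\in S(P)$ for all large $k$.*

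*Proof.* Let $\bar z\in S(P^*)$. By (4) and Lemma 2 with $\Lambda=\Gamma$,

$$\sum_k t_k\leq CR.\tag{6}$$

Thus $\{u_k\}$ is bounded. As in [1, Lemma 3], the inequality $L(x_k,z_k)\leq L(x_k,\bar z)$ gives $(c_k-\bar c)\sigma(f_k)\leq\|u_k-\bar u\|r_k$. Hence $c_k\leq\bar c+\|u_k-\bar u\|/\kappa$, and $\{z_k\}$ is bounded.

Conversely, let $\{z_k\}$ be bounded. Since $c_{k+1}-c_k\geq(1+\alpha)\kappa t_k$, the series $\sum t_k$ converges and $z_k$ has a limit $\bar z$. Also $\delta_k\leq r_kt_k/\eta\to0$. By continuity, $\bar z\in S(P^*)$.

For this limit and all large $k$, we have $(c_k+\beta-\bar c)\kappa>\|u_k-\bar u\|$. Every $x\in X$ with $f(x)\neq0$ then satisfies

$$L(x,u_k,c_k+\beta)>L(x,\bar z)\geq\overline H\geq H(u_k,c_k+\beta).$$

So $\tilde x_k$ is feasible, and its objective value is $H(u_k,c_k+\beta)\leq\overline H$. □

By Example 1, the threshold $\Gamma^*$ is exact. It always exceeds $2$ and tends to $2$ as $\mu\to0$. The constant of [1] is therefore the largest one that works for all norms. In the Euclidean setting of [1] itself, any finite constant works.

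### 4.2. ON THE NUMBER OF ITERATIONS

When $\mu<1$, the dual values need not increase, so we cannot argue one step at a time. Instead, we show that a long stretch without progress contains a substretch whose steps are almost nonacute to one more fixed direction. The cone limits how often this can be repeated.

**LEMMA 3.** *Let $K$ be a convex cone, $e$ a unit vector and $\gamma\in(0,1]$, with $\langle e,w\rangle\geq\gamma\|w\|$ on $K$. Suppose that among any $Q+1$ unit vectors of $K$, two have inner product greater than $\vartheta>0$.*

*Let $d_0,\dots,d_{N-1}\in K\setminus\{0\}$. Let $\Phi_0,\dots,\Phi_{N-1}>0$ satisfy $\max\Phi_k\leq2^h\min\Phi_k$ for an integer $h\geq1$. Assume that, whenever $i\leq j$ and $\Phi_k\geq\Phi_i/2$ for all $i\leq k\leq j$,*

$$\sum_{k=i}^j\|d_k\|\leq B\|d_i\|,\qquad
\Big\langle\frac{d_j}{\|d_j\|},\,d_i+\dots+d_{j-1}\Big\rangle\leq B\sqrt{\|d_i\|\,\|d_j\|}.\tag{7}$$

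*Then $N\leq(Ch)^Q$, where $C$ depends only on $B,\gamma,\vartheta$.*

*Proof.* A *$q$-frame* for an interval $I$ of indices is a family of unit vectors $v_1,\dots,v_q\in K$ such that

$$\langle v_a,v_b\rangle\leq\vartheta\quad(a\neq b),\qquad
\langle v_a,d_j\rangle\leq\gamma\vartheta\|d_j\|\quad(j\in I).$$

Let $N_q$ be the largest size of an interval that has a $q$-frame, or $0$ if there is none. Then $N_0=N$. Also $N_Q=0$, since otherwise a frame and a vector $d_j/\|d_j\|$ would contradict the assumption on $K$. Choose $\omega>0$ with $B\sqrt\omega+\omega\leq\gamma^2\vartheta$.

Let $I$ have a $q$-frame. Divide $I$ from left to right into blocks, where a block starting at $i$ continues as long as $\Phi_j\geq\Phi_i/2$. From the start of one block to the start of the next, $\Phi$ falls by a factor greater than $2$. There are thus at most $h$ blocks, and (7) applies within each.

Consider a block starting at $i$. Group its indices $j>i$ according to the integer part of

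$$\frac{\|d_i\|+\dots+\|d_{j-1}\|}{\omega\|d_i\|}.$$

By (7) there are at most $B/\omega+1$ groups, and each is an interval. Delete the last index of a group and call the remainder $J$. Then

$$\sum_{j\in J}\|d_j\|<\omega\|d_i\|.\tag{8}$$

We claim that $J$, if nonempty, has a $(q+1)$-frame. Let $p=\min J$ and $v=d_i+\dots+d_{p-1}\in K$. We have

$$\|v\|\geq\langle e,v\rangle\geq\gamma\sum_{k=i}^{p-1}\|d_k\|\geq\gamma\|d_i\|.$$

Each vector of the given frame therefore satisfies $\langle v_a,v\rangle\leq\gamma\vartheta\sum_{k=i}^{p-1}\|d_k\|\leq\vartheta\|v\|$. For $j\in J$, (7) and (8) give

$$\Big\langle\frac{d_j}{\|d_j\|},v\Big\rangle\leq B\sqrt{\|d_i\|\|d_j\|}+\sum_{k=p}^{j-1}\|d_k\|\leq(B\sqrt\omega+\omega)\|d_i\|\leq\gamma\vartheta\|v\|.$$

Adding $v/\|v\|$ to the frame proves the claim.

Counting the first indices of blocks, the deleted indices and the sets $J$, we get

$$N_q\leq h\big[1+(B/\omega+1)(1+N_{q+1})\big].$$

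Hence $1+N_q\leq h(B/\omega+3)(1+N_{q+1})$. The lemma follows from $N_Q=0$. □

**THEOREM 3.** *Let $\Gamma<\Gamma^*$ and $S(P^*)\neq\emptyset$, and put $M=\max_X\|f\|$. If $\delta_k>\Delta>0$ for $k=0,\dots,N-1$, with $N\geq1$, then*

$$N\leq C\log^{D^+}\!\Big(2+\frac{MR}{\Delta}\Big),$$

*where $C$ depends only on $\sigma,\alpha,\eta,\Gamma$. If $\mu\geq1$, the exponent can be replaced by $1$, and $\{\delta_k\}$ is nonincreasing.*

*Proof.* We apply Lemma 3 with $K=K_\sigma$, $Q=D^+$ and $\Phi_k=\delta_kr_k$. Lemma 1 and its proof supply $\gamma$ and $\vartheta$. The ratio $\|d_k\|/t_k$ lies between $1$ and a constant depending on $\sigma$ and $\alpha$.

Estimate (6) also holds for a finite run, and it gives $g_k\leq C_1R$. Since $\Phi_k=\delta_k^2/g_k=g_kr_k^2$,

$$\frac{\Delta^2}{C_1R}\leq\Phi_k\leq C_1RM^2.$$

We may therefore take $h=O(\log(2+MR/\Delta))$.

To verify (7), choose $\zeta\in(0,1)$ with $\Lambda:=\Gamma/(1-\zeta)<\Gamma^*$. Suppose that $\Phi_k\geq\Phi_i/2$ for $i\leq k\leq j$. For these $k$,

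$$\frac{\delta_i}{r_k}=\sqrt{g_ig_k\frac{\Phi_i}{\Phi_k}}\leq\sqrt{2g_ig_k}\leq\zeta g_k+\frac{g_i}{2\zeta}.\tag{9}$$

The first bound in (9), together with (3) and $g_k\leq\|d_k\|/\eta$, gives the second inequality in (7). The second bound in (9) and (3) give

$$\langle\hat\theta_k,d_i+\dots+d_{k-1}\rangle+\frac{t_k}{\Lambda}\leq\frac{t_i}{2\zeta\eta}\qquad(i\leq k\leq j).$$

Lemma 2 now yields the first inequality in (7). Lemma 3 proves the main assertion.

If $\mu\geq1$, all products $\langle\hat\theta_j,d_k\rangle$ are nonnegative. Then (3) gives $\delta_j\leq\delta_i$. Moreover, (3) remains true for any subsequence when the sum is restricted to that subsequence. Apply the argument above, with $h=1$, to the indices for which $\Phi_k$ lies in a given interval $[2^a,2^{a+1})$, $a\in\mathbb Z$. Their number is bounded by a constant. Only $O(\log(2+MR/\Delta))$ such intervals occur. □

## 5. Lower Bounds

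We first construct a problem that needs $\Omega(\log^D(1/\Delta))$ iterations. We then evaluate $D$ for standard norms and apply both arguments to the classical subgradient method.

### 5.1. A WORST-CASE PROBLEM

The construction uses $D$ violations that enter the gap with different powers. A step that reduces one violation increases the next, and logarithmically many steps are needed to undo the increase. Each of those steps has the same effect on the following violation. We write $e_a$ for the coordinate vectors.

**LEMMA 4.** *Let $G$ be a symmetric positive definite $q\times q$ matrix with negative off-diagonal entries. Let $p_1>\dots>p_q$ be consecutive integers with $p_q\geq\max\{2,\,2\Gamma\max_aG_{aa}\}$. Starting from a positive vector $w^0$, let*

$$w^{k+1}=w^k-t_kGe_a,\qquad \eta\frac{w^k_a}{p_a}\leq t_k\leq\Gamma\frac{w^k_a}{p_a},\tag{10}$$

*where $a=a(k)$ maximizes $(w_a^k)^{p_a}$. Then every $w^k$ is positive, $\langle w^k,G^{-1}w^k\rangle$ is nonincreasing, and*

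$$\max_a(w_a^k)^{p_a}\geq\exp\big(-C(k+1)^{1/q}\big)\qquad(k\geq0).$$

*The constant $C$ does not depend on the choices of $t_k$ and $a(k)$.*

*Proof.* Call $k$ an *$a$-step* if $a(k)=a$. There is a constant $\chi\in(0,1]$ such that every $a$-step satisfies

$$w_a^{k+1}\geq w_a^k/2,\qquad w_b^{k+1}\geq w_b^k+\chi w_a^k\quad(b\neq a).\tag{11}$$

This proves positivity. The quadratic form changes by $-2t_kw_a^k+t_k^2G_{aa}\leq0$.

Define the levels $h_a(k)=-p_a\log_2w_a^k$. They have three properties.

(i) The level $h_a$ increases only at $a$-steps, and then by at most $p_1$.

(ii) At an $a$-step $k$, we have $h_b(k)\geq h_a(k)$ for all $b$.

(iii) At an $a$-step $k$ with $a<q$ and $h_a(k)\geq0$,
$$h_{a+1}(k+1)\leq(1-1/p_1)\,h_a(k)+p_1\log_2(1/\chi).$$

Property (ii) is the rule for choosing $a$. The other two follow from (11) and $p_{a+1}/p_a\leq1-1/p_1$.

Put $\psi=1-1/(2p_1)$. We prove the following claim by downward induction on $a$. *There is $b_a>0$ such that, for all sufficiently large $\lambda$,*

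$$k\leq k',\quad h_a(k)\leq\psi\lambda,\quad h_a(k')\geq\lambda
\quad\Longrightarrow\quad k'-k\geq b_a\lambda^{q-a+1}.\tag{12}$$

Neither $b_a$ nor the required size of $\lambda$ will depend on the run.

Let $N=\lfloor(1-\psi)\lambda/p_1\rfloor$ and $\lambda_i=\psi\lambda+ip_1$. For $1\leq i\leq N$, let $k_i$ be the least index $\geq k$ with $h_a(k_i+1)\geq\lambda_i$. Then $k_i<k'$. By (i), $k_i$ is an $a$-step and

$$\lambda_{i-1}\leq h_a(k_i)<\lambda_i.$$

Consequently $k_1<\dots<k_N$ and $k'-k\geq N$. This proves (12) for $a=q$.

Now let $a<q$ and $i<N$. For large $\lambda$, properties (iii) and (ii) give, respectively,

$$h_{a+1}(k_i+1)\leq\psi\lambda_i,\qquad h_{a+1}(k_{i+1})\geq h_a(k_{i+1})\geq\lambda_i.$$

By the induction hypothesis, $k_{i+1}-k_i\geq b_{a+1}(\psi\lambda)^{q-a}$. Summing over $i=1,\dots,N-1$ proves (12).

Finally, use (12) with $a=1$, $k=0$ and $\lambda=h_1(k')$. Either $h_1(k')$ is below a fixed constant, or $k'\geq b_1h_1(k')^q$. The lemma follows because $(w_1^{k'})^{p_1}=2^{-h_1(k')}$. □

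**THEOREM 4.** *Let $\sigma$ be any norm, $\alpha>-1$ and $0<\eta\leq\Gamma<\infty$. There is a problem $(P)$ with polynomial objective and constraints, with $X$ a union of $D$ segments and with $S(P^*)\neq\emptyset$, that has the following property. Every run from $z_0=(0,0)$ that satisfies (2) with $\varepsilon_k=\alpha s_k$ is infinite, and*

$$\overline H-H_k\geq\exp\big(-C(k+1)^{1/D}\big)\qquad(k\geq0),$$

*where $C$ does not depend on the run.*

*Proof.* Take unit vectors $v_1,\dots,v_D$ satisfying (1), and put $G_{ab}=\langle\hat v_a,\hat v_b\rangle$. By Lemma 1(a), $G$ is positive definite. Choose $p_1,\dots,p_D$ as in Lemma 4. Let $w^0=(\omega,\dots,\omega)$, with $\omega>0$ so small that the ellipsoid

$$\{w:\langle w,G^{-1}w\rangle\leq\langle w^0,G^{-1}w^0\rangle\}$$

lies in the unit ball. For $x=(\xi_1,\dots,\xi_D)$ define

$$f_0(x)=\sum_{a=1}^D\big[(p_a-1)\xi_a^{p_a}-\omega p_a\xi_a^{p_a-1}\big],\qquad
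f(x)=\sum_{a=1}^Dp_a\xi_a^{p_a-1}v_a,$$

and let $X=\bigcup_a\{\xi e_a:0\leq\xi\leq1\}$. The origin is the only feasible point, so $\overline H=0$.

With $w_a(z)=\omega+\langle u,v_a\rangle-c\,\sigma(v_a)$, we have

$$L(\xi e_a,z)=(p_a-1)\xi^{p_a}-p_aw_a(z)\,\xi^{p_a-1}.\tag{13}$$

At $z=(0,\omega/\kappa)$, every $w_a(z)$ is nonpositive. This point is therefore a dual solution.

If $0<w_a\leq1$, the derivative of (13) in $\xi$ is $p_a(p_a-1)\xi^{p_a-2}(\xi-w_a)$. The unique minimizer on $[0,1]$ is $\xi=w_a$, with value $-w_a^{p_a}$.

Suppose that $w^k:=w(z_k)\in(0,1]^D$, as is the case for $k=0$. Then, for some index $a$ maximizing $(w_a^k)^{p_a}$,

$$x_k=w_a^ke_a,\qquad\delta_k=(w_a^k)^{p_a},\qquad\theta_k=v_a,\qquad g_k=w_a^k/p_a.$$

Step k.2 changes $u$ by $-t_kv_a$ and $c$ by $(1+\alpha)t_k\sigma(v_a)$. Thus $w^{k+1}$ is given by (10). By Lemma 4, it is positive and stays in the ellipsoid, so $w^{k+1}\in(0,1]^D$. By induction the whole run obeys (10), and Lemma 4 gives the bound. □

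Theorems 3 and 4 and Lemma 1 combine as follows.

**COROLLARY 1.** *Let $\Gamma<\Gamma^*$ and $\varepsilon_k=\alpha s_k$, and consider problems that have a dual solution.*

(a) *The best dual values converge R-linearly on every such problem if and only if $\mu\geq1$.*

(b) *For each norm and all but at most $m$ values of $\alpha$, the first index with $\delta_k\leq\Delta$ is $O(\log^D(1/\Delta))$ on every such problem as $\Delta\to0$. On the problem of Theorem 4, started from $(0,0)$, it is $\Theta(\log^D(1/\Delta))$.*

**REMARK 1.** At an exceptional value of $\alpha$ with $\mu<1$, we only locate the exponent between $D$ and $D^+$. Also, Theorem 4 concerns dual values under rule (2). It does not apply to the step-sizes of [2], and it is compatible with the eventual optimality of $\tilde x_k$.

### 5.2. THE EXPONENT FOR STANDARD NORMS

*Multiples of the Euclidean norm.* Let $\sigma=\kappa\|\cdot\|$. For unit vectors, (1) reads $\langle v_a,v_b\rangle<-\mu^2$. Expanding $\|\sum v_a\|^2\geq0$ shows that among $q\geq2$ unit vectors, some pair has inner product at least $-1/(q-1)$. A regular simplex attains this value for all pairs when $q\leq m+1$. With Lemma 1(b), this gives

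$$D=\min\{m+1,\lceil\mu^{-2}\rceil\},\qquad D^+=\min\{m+1,\lfloor\mu^{-2}\rfloor+1\}.$$

For the Lagrangian of [1], we have $\mu^2=1+\alpha$. The rate is linear for all $\alpha\geq0$, but every $\alpha\in(-\tfrac12,0)$ gives the exponent $2$. Thus the sign restriction on $\varepsilon_k$ in [1] marks the boundary of linear convergence.

*The $\ell_p$ norms.* Let $\alpha\geq0$. For $1\leq p\leq2$ we have $\kappa=1$, so $D=1$. For $2<p\leq\infty$ we have $\mu^{-2}=m^{1-2/p}/(1+\alpha)$, and

$$\frac{m^{1-2/p}}{4(1+\alpha)}<D\leq D^+\leq1+\frac{m^{1-2/p}}{1+\alpha}.$$

Only the first inequality needs proof. Put $A=(1+\alpha)m^{2/p}$ and $b=\lfloor A\rfloor+1\leq2A$. Let $q\geq1$ be the largest power of two with $b(q-1)\leq m$. Then $q>m/(2b)\geq m/(4A)$, so it suffices to show that $D\geq q$ when $q\geq2$.

Take the Sylvester–Hadamard matrix of order $q$ and delete its constant column. Repeat each remaining column $b$ times, and pad with zero columns to length $m$. The $q$ rows have pairwise inner products $-b<-A$, and their squared $\ell_p$ norms are at most $m^{2/p}$. They satisfy (1).

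For any norm, the choice $\varepsilon_k\geq(\kappa^{-2}-1)s_k$ restores the linear rate. By Corollary 1, no smaller constant ratio guarantees it. For the maximum norm, this ratio is $m-1$.

### 5.3. COMMENTS ON THE CLASSICAL SUBGRADIENT METHOD

Lemmas 3 and 4 also apply outside Lagrangian duality. Let $F:\mathbb R^d\to\mathbb R$ be convex, with minimum value $F^*$. Consider Polyak's method

$$z_{k+1}=z_k-\lambda_k\frac{F(z_k)-F^*}{\|\xi_k\|^2}\,\xi_k,\qquad\xi_k\in\partial F(z_k),\qquad 0<\eta\leq\lambda_k\leq\Gamma<2,\tag{14}$$

stopped when it reaches a minimizer. The squared ratio of distance to margin, familiar from Novikoff's perceptron bound [10], now determines the exponent.

**THEOREM 5.** *Let $W>1$ and $Q=\min\{d,\lceil W\rceil-1\}$. Consider the pairs $(F,z_0)$ for which $\operatorname{Argmin}F$ contains a ball with centre $y$ and radius $\rho>0$ such that $\|z_0-y\|^2\leq W\rho^2$.*

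(a) *For every infinite run of (14) on such a pair, there is $C>0$, depending on the run, such that*
$$\min_{j\leq k}F(z_j)-F^*\leq C\exp(-k^{1/Q}/C)\qquad(k\geq0).$$

(b) *There are such a pair, a choice of subgradients and a constant $C$ for which every run satisfies*
$$F(z_k)-F^*\geq\exp(-C(k+1)^{1/Q})\qquad(k\geq0).$$

*Proof.* (a) Put $\delta_k=F(z_k)-F^*$, $r_k=\|\xi_k\|$, $g_k=\delta_k/r_k$, $t_k=\lambda_kg_k$ and $n_k=-\xi_k/r_k$. The subgradient inequality at the minimizer $y-\rho n_k$ gives $\langle n_k,y-z_k\rangle\geq g_k+\rho$. Hence

$$\|z_{k+1}-y\|^2\leq\|z_k-y\|^2-2\rho t_k.$$

It follows that $\sum t_k<\infty$ and $z_k\to\bar z$, with $\rho\leq\|y-\bar z\|<\sqrt W\rho$.

Let $e=(y-\bar z)/\|y-\bar z\|$. For some $\gamma\in(W^{-1/2},1)$ and all large $k$, the vector $n_k$ lies in $K=\{w:\langle e,w\rangle\geq\gamma\|w\|\}$. Discard the earlier indices. By Lemma 1(a) and compactness, $K$ satisfies the assumptions of Lemma 3 with the stated $Q$.

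Take $d_k=t_kn_k$ and $\Phi_k=\delta_kr_k$. Suppose that $\Phi_k\geq\Phi_i/2$ for $i\leq k\leq j$. The subgradient inequality and (9) give

$$\langle n_k,z_k-z_i\rangle\leq\delta_i/r_k-g_k\leq\sqrt{2g_ig_k}-g_k.$$

This yields the second inequality in (7). It also yields

$$\|z_{k+1}-z_i\|^2-\|z_k-z_i\|^2\leq t_k\big(2\sqrt{2g_ig_k}-(2-\Gamma)g_k\big)\leq\frac{2g_it_k}{2-\Gamma}.$$

With $T=\sum_{k=i}^jt_k$, we obtain $\gamma^2T^2\leq\|z_{j+1}-z_i\|^2\leq2g_iT/(2-\Gamma)$. This gives the first inequality in (7).

The sequences $\{r_k\}$ and $\{g_k\}$ are bounded. As in Theorem 3, we may take $h=O(\log(2+1/\Delta))$ while $\delta_k>\Delta$. Lemma 3 proves (a).

(b) Let $\mathbf 1=(1,\dots,1)\in\mathbb R^Q$. Since $Q<W$, we can choose $\omega>0$ so small that $G=(1+\omega)I-\omega\mathbf 1\mathbf 1^T$ is positive definite and $\langle\mathbf 1,G^{-1}\mathbf 1\rangle<W$. Take unit vectors $v_1,\dots,v_Q\in\mathbb R^d$ with Gram matrix $G$. With $p_a$ as in Lemma 4, put

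$$F(z)=\max_a\big(\max\{0,1-\langle v_a,z\rangle\}\big)^{p_a},\qquad z_0=0.$$

The vector $v=\sum_a(G^{-1}\mathbf 1)_av_a$ satisfies $\langle v_a,v\rangle=1$ for all $a$, and $\|v\|^2<W$. Hence $F$ vanishes on the ball with centre $(1+\rho)v$ and radius $\rho$. For large $\rho$, this ball meets the required condition.

Choose $\xi_k$ to be the gradient of a maximal piece. Then $w_a^k=1-\langle v_a,z_k\rangle$ obeys (10), and Lemma 4 completes the proof. □
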